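\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\dx}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Pemp}{\mathcal P^N_{\mathrm{emp}}(\X)}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Sharp Asymptotics of Sinkhorn Dithering\\ with Euclidean Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
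\maketitle

\begin{abstract}
Dithering replaces a probability measure by $N$ points of equal weight.
We measure the error by the Sinkhorn divergence $S_\eps$ with Euclidean cost, which connects the Wasserstein distance $W_1$ at $\eps=0$ with the squared energy discrepancy at $\eps=\infty$.
For measurable densities bounded away from zero and infinity on a cube of dimension $d\ge2$, we prove a single asymptotic formula for the minimal error as $N\to\infty$.
Its relative error tends to zero uniformly in $\eps\in[0,\infty]$.
The formula involves the entropic self-potential of the measure and one function depending only on $d$, which describes a transition at $\eps\asymp N^{-1/d}$.
At this scale and for fixed $\eps$, we identify the limit of the rescaled error for arbitrary measures on the cube.
Further, for the above densities, minimizers of the discrepancy are asymptotically optimal, including the constant, for all $\eps\gg N^{-1/d}$ at once.
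For fixed $\eps>0$ and any measure on the cube which is not purely singular, the two problems have exactly the same asymptotically optimal sequences.
\end{abstract}

\section{Introduction}

Equal-weight quadrature, the stippling of images and the compression of data sets all ask for $N$ points whose empirical measure is close to a given measure $\mu$.
In imaging, this task is called dithering.
It is usually solved by minimizing either a discrepancy \cite{GPS,SGBW} or a Wasserstein distance \cite{GBOD}.

Each criterion has its own asymptotic theory.
For $W_1$ in dimension $d\ge2$, the minimal error for a compactly supported density has order $N^{-1/d}$, see \cite{Che}.
With free weights, the exact constant is given by Zador's theorem \cite{GL}.
With equal weights, Quattrocchi \cite{Qua} proved upper and lower bounds of Zador type, and existence of the limit in several cases, including uniform measures.
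For the squared discrepancy with kernel $-|x-y|$, the order is $N^{-1-1/d}$.
On spheres this goes back to \cite{Ale,Beck,Sto}, and two-sided bounds for Ahlfors regular measures are given in \cite{CFFM}.
A further work on quantization for Riesz discrepancies, which we have not seen, is cited in \cite{RSW}.

Sinkhorn divergences $S_\eps$ interpolate between the two criteria \cite{FSV}.
Neumayer and Steidl \cite{NS} analyzed both limits together with the dual potentials, and they used $S_\eps$ with Euclidean cost for dithering.
Based on their experiments and on the computational effort, they recommend $\eps\approx1$ or the discrepancy itself.
Their $\Gamma$-convergence result describes the limits in $\eps$ when $N$ is held fixed.
It does not say how the best error depends on $N$ and $\eps$ jointly, where one theory turns into the other, or what is lost by following the recommendation.

Related work mostly addresses other regimes.
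Random points are treated in \cite{GCBCP}, and entropic quantization without debiasing in \cite{LP}.
For fixed $\eps$, the Hessian of $S_\eps$ is a squared kernel norm \cite{LLMST}.
Closest in spirit to our work, Kokot and Luedtke \cite{KL} use a second order expansion to reduce the construction of Sinkhorn coresets to a discrepancy problem.
They consider the quadratic cost, fixed $\eps$ and free weights, and they aim at the accuracy of a random sample rather than at the minimal error.

In this paper, we determine the minimal error along the whole interpolation.
Let $\mu$ have a density $\rho$ on $[0,1]^d$, $d\ge2$, which is bounded away from zero and infinity, and let $f_{\mu,\eps}$ be its symmetric entropic potential.
Theorem~\ref{thm:uniform} states that
\[
\min_{\nu\in\Pemp}S_\eps(\mu,\nu)
=\bigl(1+o(1)\bigr)\,N^{-1/d}\int\rho^{1-1/d}\;\Theta\bigl(Ne^{-2f_{\mu,\eps}/\eps}\bigr)\dx x
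\]
uniformly in $\eps\in[0,\infty]$, where $\Pemp$ is the set of empirical measures of $N$ points in the cube $\X=[0,1]^d$.
The continuous function $\Theta$ depends only on $d$.
Its value at zero is the quantization constant of $W_1$, and $t\Theta(t)$ tends to the constant of the discrepancy as $t\to\infty$.
Theorem~\ref{thm:regimes} covers arbitrary measures on the cube when $\eps$ is fixed or of order at most $N^{-1/d}$.
Theorem~\ref{thm:transfer} justifies the recommendation of \cite{NS}: for densities as above, discrepancy minimizers attain the minimum of $S_\eps$ up to a factor $1+o(1)$ whenever $\eps N^{1/d}\to\infty$.

To our knowledge, these results are new for $0<\eps<\infty$, and this range is our contribution.
The endpoints serve as ingredients.
We prove what we need about them, since the argument requires weighted and perturbed versions.

The sections are arranged as follows.
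Section~\ref{sec:prelim} fixes notation and collects basic estimates, and Section~\ref{sec:dither} contains the precise statements.
Section~\ref{sec:disc} deals with discrepancies and shows that asymptotic optimality survives multiplication by weights.
We apply this to $\eps\gg N^{-1/d}$ in Section~\ref{sec:large}.
The remaining range is treated by entropy inequalities in Section~\ref{sec:crit}.
Section~\ref{sec:match} joins the regimes and evaluates constants.
We close with open questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Measures}
Throughout, $d\ge2$, $\X=[0,1]^d$, and $c(x,y)=|x-y|$ is the Euclidean distance.
We set
\[
h\coloneqq N^{-1/d},\quad \beta\coloneqq1-\tfrac1d,\quad s\coloneqq\tfrac{d+1}2,\quad s'\coloneqq s+\tfrac14,\quad \gamma\coloneqq\int_{\R^d}e^{-|x|}\dx x .
\]
Let $\lambda$ be the Lebesgue measure and $\|\cdot\|_\M$ the total variation norm.
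The Lebesgue decomposition of a probability measure $\mu\in\mathcal P(\X)$ is always written as $\mu=\rho\lambda+\mu^\perp$.
We call $\mu$ \emph{regular} if $\mu^\perp=0$ and both $\rho$ and $1/\rho$ are bounded on $\X$.
An \emph{$n$-configuration} is a sum of $n$ Dirac measures at not necessarily distinct points.
Thus $\nu\in\Pemp$ means that $N\nu$ is an $N$-configuration in $\X$.

Constants $C$ may depend on $d$, on the bounds of a regular density and on parameters declared as fixed.
All statements about sequences indexed by $N$ also hold along subsequences.

By Lebesgue's differentiation theorem, almost every $x$ satisfies
\begin{equation}\label{eq:leb}
\ell^{-d}\bigl\|(\mu-\rho(x)\lambda)|_B\bigr\|_\M\to0\quad\text{for cubes $B\ni x$ of side $\ell\to0$.}
\end{equation}
For a grid of width $\ell\le 1$, the step function with value $(\ell^{-d}\mu(B))^\beta$ on the cell $B$ has norm one in $L^{1/\beta}$.
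Hence these step functions are uniformly integrable.

The next lemma is the classical device of stratified and systematic sampling.

\begin{lemma}\label{lem:strat}
Let $\sigma\ge0$ be a measure of mass $n\in\N$ in a cube of side $\ell$.
Then $\sigma=\sum_{j=1}^n\sigma_j$ with probability measures satisfying $\sum_j\diam\supp\sigma_j\le C\ell n^\beta$.
In particular, $W_1(\sigma,\omega)\le C\ell n^\beta$ for some $n$-configuration $\omega$ in $\supp\sigma$.
If $\sigma=\sum_iw_i\delta_{x_i}$ is a finite sum with $0\le w_i\le1$, we can choose $\omega=\sum_{i\in I}\delta_{x_i}$ for a set $I$ of $n$ indices.
\end{lemma}

\begin{proof}
Split the cube into $m^d$ cells, $m=\lceil n^{1/d}\rceil$, and order them so that consecutive cells are adjacent.
Cut $\sigma$ in this order into pieces of mass one.
If the $j$-th piece extends over $r_j$ consecutive cells, then $\sum_jr_j\le m^d+n$, and its diameter is at most $\sqrt d\,r_j\ell/m$.
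This proves the first claim, and choosing one point from each piece proves the second.

For the last claim, order the atoms accordingly and lay out half-open intervals of lengths $w_i$ in $[0,n)$.
Select those which contain one of the numbers $j-\frac12$.
No interval contains two of these numbers.
\end{proof}

\paragraph{Kernels}
Let $k_\eps(x)\coloneqq e^{-|x|/\eps}$ and $\hat\eta(\zeta)\coloneqq\int e^{-i\zeta\cdot x}\dx\eta(x)$.
Since $\hat k_\eps(\zeta)=\gamma\eps^d(1+|\eps\zeta|^2)^{-s}$, every compactly supported signed measure $\eta$ satisfies
\begin{equation}\label{eq:Q}
Q_\eps(\eta)\coloneqq\frac\eps2\int k_\eps*\eta\dx\eta=\frac{\gamma}{2(2\pi)^d}\int\frac{|\hat\eta(\zeta)|^2}{(\eps^{-2}+|\zeta|^2)^s}\dx\zeta .
\end{equation}
This non-negative quadratic form increases with $\eps$.
If $\eta$ has mass zero, its limit is $Q_\infty(\eta)=-\frac12\int c\dx(\eta\otimes\eta)$.
By the Cauchy--Schwarz inequality and $\hat k_\eps\le\gamma\eps^d$, we have
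\begin{equation}\label{eq:conv}
\|k_\eps*\eta\|_{L^\infty}^2\le\tfrac2\eps Q_\eps(\eta),\qquad \|k_\eps*\eta\|_{L^2}^2\le\gamma\eps^d\,\tfrac2\eps Q_\eps(\eta).
\end{equation}

We write $H^r$ for the Sobolev space on $\R^d$, normalized such that $Q_1=\frac\gamma2\|\cdot\|_{H^{-s}}^2$, and $H^r(\X)$ for the space of restrictions.
The facts used about these spaces are listed in Theorem~\ref{thm:sob}.
For fixed $\eps_0>0$, $\eps\in[\eps_0,\infty]$ and $\eta$ supported in $\X$, it holds
\begin{equation}\label{eq:compare}
0\le Q_\eps(\eta)-Q_{\eps_0}(\eta)\le C\bigl(\|\eta\|_{H^{-s'}}^2+\eps\,\eta(\X)^2\bigr),
\end{equation}
with $\infty\cdot0=0$.
Indeed, for $|\zeta|>1$ the weights in \eqref{eq:Q} differ by $O(|\zeta|^{-2s-2})$.
For $|\zeta|\le1$ we use $|\hat\eta(\zeta)|\le|\eta(\X)|+C|\zeta|\|\eta\|_{H^{-s'}}$ and the local integrability of $|\zeta|^{1-d}$.

\paragraph{Sinkhorn divergence}
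For compactly supported probability measures and $0<\eps<\infty$, let
\begin{align}
\OT_\eps(\mu,\nu)&\coloneqq\min_{\pi\in\Pi(\mu,\nu)}\int c\dx\pi+\eps\KL(\pi,\mu\otimes\nu)\notag\\
&\phantom{:}=\max_{\varphi,\psi}\int\varphi\dx\mu+\int\psi\dx\nu-\eps\int\Bigl(e^{(\varphi(x)+\psi(y)-c(x,y))/\eps}-1\Bigr)\dx(\mu\otimes\nu),\label{eq:dual}\\
S_\eps(\mu,\nu)&\coloneqq\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)-\tfrac12\OT_\eps(\nu,\nu),\notag
\end{align}
where $\Pi(\mu,\nu)$ is the set of couplings.
We take the following facts from \cite[Sects.~5, 6]{NS}.
As $\eps\to0$, we have $\OT_\eps\to W_1\eqqcolon S_0$.
As $\eps\to\infty$, we have $S_\eps(\mu,\nu)\to S_\infty(\mu,\nu)\coloneqq Q_\infty(\nu-\mu)$, which is half the squared discrepancy for the kernel $-c$.
For given $\varphi$, a best $\psi$ in \eqref{eq:dual} is the $1$-Lipschitz function
\begin{equation}\label{eq:T}
\psi(y)=-\eps\log\int e^{(\varphi(x)-c(x,y))/\eps}\dx\mu(x),\qquad y\in\R^d .
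\end{equation}
Optimal pairs exist and are unique on the supports up to a constant.
In particular, $\OT_\eps(\mu,\mu)=2\int f_{\mu,\eps}\dx\mu$, where $f_{\mu,\eps}$ is $1$-Lipschitz and $a_{\mu,\eps}\coloneqq e^{f_{\mu,\eps}/\eps}$ is the unique positive continuous solution of
\begin{equation}\label{eq:a}
a_{\mu,\eps}\;k_\eps*(a_{\mu,\eps}\,\mu)=1\quad\text{on }\R^d .
\end{equation}
We set $a_{\mu,\infty}\coloneqq1$ and $a_{\mu,0}\coloneqq\infty$, and often omit the index $\eps$.
The symmetric kernel
\[
p(x,y)\coloneqq a_\mu(x)k_\eps(x-y)a_\mu(y)
\]
satisfies $\int p(x,y)\dx\mu(x)=1$ for every $y$.
The lower bound in part ii) below is known, see \cite[Sect.~4.4]{SFVTP}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[i)] For $\eps\in[0,\infty]$ we have $0\le S_\eps\le W_1$ and $|S_\eps(\mu,\nu)-S_\eps(\mu,\nu')|\le2W_1(\nu,\nu')$.
\item[ii)] Let $0<\eps<\infty$, $\xi\coloneqq\nu-\mu$ and $R\coloneqq\min_{\pi\in\Pi(\mu,\nu)}\KL(\pi,p\,\mu\otimes\nu)$. Then
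\[
Q_\eps(a_\nu\nu-a_\mu\mu)\le S_\eps(\mu,\nu)\le Q_\eps(a_\mu\xi)+\eps R .
\]
\end{itemize}
\end{lemma}

\begin{proof}
ii) Inserting $(f_\mu,f_\nu)$ into \eqref{eq:dual} gives $S_\eps(\mu,\nu)\ge\eps\bigl(1-\int k_\eps*(a_\mu\mu)\,a_\nu\dx\nu\bigr)$.
By \eqref{eq:a}, this is the lower bound.
From the definition of $p$ we obtain
\begin{equation}\label{eq:R}
\OT_\eps(\mu,\nu)=\int f_\mu\dx\mu+\int f_\mu\dx\nu+\eps R .
\end{equation}
Further, $\int p\dx(\nu\otimes\nu)-1=\int p\dx(\xi\otimes\xi)$.
Hence the pair $(f_\mu,f_\mu)$ in \eqref{eq:dual} yields $\OT_\eps(\nu,\nu)\ge2\int f_\mu\dx\nu-2Q_\eps(a_\mu\xi)$, and the upper bound follows.

i) Non-negativity follows from ii).
By \eqref{eq:T}, $\OT_\eps$ is $1$-Lipschitz with respect to $W_1$ in each argument, which gives the other bounds.
The endpoints follow by taking limits.
\end{proof}

\section{Dithering}\label{sec:dither}

The \emph{dithering error} of $\mu\in\mathcal P(\X)$ is
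\[
E_{N,\eps}(\mu)\coloneqq\min_{\nu\in\Pemp}S_\eps(\mu,\nu).
\]
Lemmas~\ref{lem:strat} and~\ref{lem:basic} give $E_{N,\eps}(\mu)\le Ch$.
There are three regimes.

\begin{theorem}\label{thm:regimes}
For every $d\ge2$ there are a constant $\kappa>0$ and a continuous function $\Theta\colon[0,\infty)\to(0,\infty)$ with $\lim_{t\to\infty}t\Theta(t)=\kappa$ such that the following holds for $\mu\in\mathcal P(\X)$.
\begin{itemize}
\item[i)] If $\gamma N\eps_N^d\to t\in[0,\infty)$, then
\[N^{1/d}E_{N,\eps_N}(\mu)\to\int_\X\rho^{1-1/d}\,\Theta(t\rho)\dx x .\]
\item[ii)] If $\mu$ is regular, $\eps_N\to0$ and $N\eps_N^d\to\infty$, then
\[\gamma\eps_N^d\,N^{1+1/d}E_{N,\eps_N}(\mu)\to\kappa\int_\X\rho^{-1/d}\dx x .\]
\item[iii)] If $\eps_N\to\eps\in(0,\infty]$, then
\[N^{1+1/d}E_{N,\eps_N}(\mu)\to\kappa\int_\X a_{\mu,\eps}^2\,\rho^{1-1/d}\dx x .\]
\end{itemize}
\end{theorem}

The singular part of $\mu$ does not enter in i), whereas it acts through the potential in iii).
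For regular measures, the three limits are cases of one formula.

\begin{theorem}\label{thm:uniform}
If $\mu\in\mathcal P(\X)$ is regular, then
\[
\lim_{N\to\infty}\ \sup_{\eps\in[0,\infty]}\ \left|\frac{N^{1/d}E_{N,\eps}(\mu)}{\int_\X\rho^{1-1/d}\,\Theta\bigl(N/a_{\mu,\eps}^2\bigr)\dx x}-1\right|=0 .
\]
In particular, for large $N$ and all $\eps\in[0,\infty]$, the error $E_{N,\eps}(\mu)$ lies between two constant multiples of $N^{-1/d}/(1+N\min\{1,\eps\}^d)$.
\end{theorem}

We call $\nu_N\in\Pemp$ \emph{asymptotically optimal for $S_{\eps_N}$} if $S_{\eps_N}(\mu,\nu_N)/E_{N,\eps_N}(\mu)\to1$.

\begin{theorem}\label{thm:transfer}
Let $\mu\in\mathcal P(\X)$.
\begin{itemize}
\item[i)] If $\mu$ is not purely singular and $\inf_N\eps_N>0$, then a sequence is asymptotically optimal for $S_{\eps_N}$ if and only if it is asymptotically optimal for $S_\infty$.
\item[ii)] If $\mu$ is regular and $N\eps_N^d\to\infty$, then every sequence which is asymptotically optimal for $S_\infty$ is asymptotically optimal for $S_{\eps_N}$.
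\end{itemize}
\end{theorem}

The proofs are completed in Section~\ref{sec:match}.

\section{Discrepancies}\label{sec:disc}

In this section, we define $\kappa$ and prove a weighted lower bound for the forms $Q_\eps$.
Then we study the sequences which attain this bound.

\paragraph{Unbiased configurations.}
For a compactly supported measure $\sigma\ge0$ of mass $n\in\N_0$, let
\[
U(\sigma)\coloneqq\inf\bigl\{\E\,Q_\infty(\omega-\sigma):\ \omega\text{ is a random $n$-configuration with }\E\omega=\sigma\bigr\}.
\]
This quantity is translation invariant, and a dilation of space by $r$ multiplies it by $r$.
It is subadditive, since mixed terms of independent centered measures have mean zero.
For $\sigma,\sigma'$ of mass $n$ in a cube of side $\ell$, we have
\begin{equation}\label{eq:U}
U(\sigma)\le C\ell n^\beta,\qquad U(\sigma')^{1/2}\le U(\sigma)^{1/2}+C\bigl(\ell n\|\sigma-\sigma'\|_\M\bigr)^{1/2}.
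\end{equation}
The first bound follows from subadditivity and Lemma~\ref{lem:strat}.
For the second one, take a Markov kernel which maps $\sigma$ to $\sigma'$ and moves only the mass $\frac12\|\sigma-\sigma'\|_\M$.
Apply it to each point of $\omega$ to obtain $\omega'$.
If $M$ points move, then $Q_\infty(\omega'-\omega)\le C\ell M^2\le C\ell nM$, and $\E M=\frac12\|\sigma-\sigma'\|_\M$.
Centering $\omega'-\omega$ does not increase its second moment, so the triangle inequality gives the claim.

Set $U_n\coloneqq U(n\lambda|_\X)$.
With $m=\lfloor(N/n)^{1/d}\rfloor$, subadditivity gives $U_N\le m^{d-1}U_n+C(N-nm^d)^\beta$.
Hence the limit
\[
\kappa\coloneqq\lim_{n\to\infty}n^{-\beta}U_n=\inf_{n\ge1}n^{-\beta}U_n
\]
exists.
For given $\mu\in\mathcal P(\X)$ and bounded $b$, we abbreviate $\K(b)\coloneqq\kappa\int_\X b^2\rho^\beta\dx x$.

\begin{lemma}\label{lem:upper}
Every $\mu\in\mathcal P(\X)$ satisfies $\limsup_Nh^{-d-1}E_{N,\infty}(\mu)\le\K(1)$.
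\end{lemma}

\begin{proof}
We have $h^{-d-1}E_{N,\infty}(\mu)\le N^{-\beta}U(N\mu)$.
Fix $L\ge1$ and split $\X$ into $m^d$ cells $B$, where $m=\lceil N^{1/d}/L\rceil$.
Let $\sigma_B$ be the multiple of $\mu|_B$ with mass $\lfloor N\mu(B)\rfloor$.
The rest of $N\mu$ has integer mass at most $m^d$, so that
\[
N^{-\beta}U(N\mu)\le\int_\X g_N\dx x+CL^{1-d}+o(1),\qquad g_N|_B\coloneqq N^{-\beta}m^dU(\sigma_B).
\]
Since $g_N|_B\le C(m^d\mu(B))^\beta$, the functions $g_N$ are uniformly integrable.
By \eqref{eq:leb} and \eqref{eq:U}, almost every $x$ satisfies
\[
\limsup_Ng_N(x)\le L^{1-d}\max\bigl\{U_n:\ |n-L^d\rho(x)|\le2\bigr\}.
\]
The right-hand side is at most $C(\rho(x)+2)^\beta$ and tends to $\kappa\rho(x)^\beta$ as $L\to\infty$.
We let first $N$ and then $L$ tend to infinity.
\end{proof}

\paragraph{Lower bounds.}
Fix a smooth radial function $\Psi\ge0$ supported in the unit ball and normalized by $\int_0^\infty|\hat\Psi(r\zeta)|^2r^d\dx r=\frac\gamma2|\zeta|^{-d-1}$.
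Set $\Psi_r\coloneqq r^{-d}\Psi(\cdot/r)$.
The same integral over $(0,T)$ is at most $\frac\gamma2\min\{|\zeta|^{-1},CT\}^{d+1}$.
Hence Plancherel's theorem gives
\begin{equation}\label{eq:local}
\int_0^T\|\Psi_r*\eta\|_{L^2}^2\,r^d\dx r\le\bigl(1+CT^2/\eps^2\bigr)^sQ_\eps(\eta).
\end{equation}
The next lemma compares stationary processes with unbiased configurations.
It is an analogue of the comparison between jellium and the uniform electron gas \cite{CP,LLS}.

\begin{lemma}\label{lem:stat}
Every stationary point process $\omega$ on $\R^d$, possibly with multiple points, and every $\tau\ge0$ satisfy
\[
W\coloneqq\int_0^\infty\E\Bigl|\int\Psi_r\dx(\omega-\tau\lambda)\Bigr|^2r^d\dx r\ge\kappa\tau^\beta .
\]
\end{lemma}

\begin{proof}
The case $\tau=0$ is trivial.
By dilation we may assume $\tau=1$, and we may assume $W<\infty$.
Then $\omega$ has locally finite second moments, and Jensen's inequality forces $\E\omega=\lambda$.
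Set $\xi\coloneqq\omega-\lambda$.
By the Bochner--Schwartz theorem, there is a measure $\Sigma\ge0$ with $\E|\int g\dx\xi|^2=\int|\hat g|^2\dx\Sigma$ for all $g\in C_c^\infty$.
Thus
\begin{equation}\label{eq:W}
W=\frac\gamma2\int|w|^{-d-1}\dx\Sigma(w),\qquad\Sigma(\{0\})=0 .
\end{equation}

\emph{Step 1: smooth truncation.}
Fix $\delta\in(0,1)$.
Choose $\chi,\chi_0\in C_c^\infty((0,1)^d)$ with disjoint supports such that $0\le\chi\le1$, $\lambda(\{\chi=1\})\ge1-\delta$ and $\int\chi_0\dx x=1$.
For $L\in\N$, let
\[
Y\coloneqq\int\chi(x/L)\dx\xi(x),\qquad\eta\coloneqq\chi(\cdot/L)\,\xi-YL^{-d}\chi_0(\cdot/L)\,\lambda .
\]
The random measure $\eta$ has mass zero and mean zero.
Expressing $\E|\hat\eta(\zeta)|^2$ by $\Sigma$, we get
\[
\E\,Q_\infty(\eta)=\frac\gamma2L^{2d+1}\int G(Lw)\dx\Sigma(w),\qquad
G(w)\coloneqq\int\frac{|\hat\chi(w+\zeta)-\hat\chi(w)\hat\chi_0(\zeta)|^2}{(2\pi)^d\,|\zeta|^{d+1}}\dx\zeta .
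\]
The numerator is at most $C\min\{1,|\zeta|^2\}$, so $G$ is bounded.
On $|\zeta|\le|w|/2$, this bound improves by any negative power of $1+|w|$.
On $|\zeta|>|w|/2$, the term $\hat\chi(w)\hat\chi_0$ is negligible, while $|w|/|\zeta|$ is bounded and tends to one if $w+\zeta$ is fixed and $|w|\to\infty$.
Therefore $|w|^{d+1}G(w)\to\|\chi\|_{L^2}^2\le1$.
Dominated convergence and \eqref{eq:W} yield, as $L\to\infty$,
\[
\E\,Q_\infty(\eta)\le(W+o(1))L^d,\qquad\E Y^2=L^{2d}\int|\hat\chi(Lw)|^2\dx\Sigma(w)=o(L^{d-1}).
\]

\emph{Step 2: rounding.}
Let $\Omega$ be the event $|Y|\,\|\chi_0\|_{L^\infty}\le L^d$, and set $\sigma\coloneqq\lambda|_{L\X}+1_\Omega\eta$.
This measure is non-negative and has mass $L^d$.
On $\Omega^c$ we have $\|\eta\|_\M\le2L^d+2|Y|\le CL^{-d}Y^2$.
Consequently,
\[
\|\E\sigma-\lambda|_{L\X}\|_\M=o(1/L),\qquad L^d\,\mathbb P(\Omega^c)=o(1).
\]
On $\Omega$, the measures $\sigma$ and $\omega$ agree on $\{\chi(\cdot/L)=1\}$, and we keep these points.
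On $\Omega^c$ we keep no points.
The rest of $\sigma$ has an integer mass $M$ with $\E M\le\delta L^d+o(1)$.
We decompose it by Lemma~\ref{lem:strat} and draw one point from each piece, independently given $\omega$.
The result is an $L^d$-configuration with conditional mean $\sigma$.
Hence
\[
U(\E\sigma)\le CL\,\E M^\beta+\E\,Q_\infty(\sigma-\E\sigma)\le CL(\E M)^\beta+\E\,Q_\infty(\eta)\le(W+C\delta^\beta+o(1))L^d .
\]
By \eqref{eq:U}, the last bound also holds for $U(\lambda|_{L\X})=LU_{L^d}\ge\kappa L^d$.
It remains to let $L\to\infty$ and then $\delta\to0$.
\end{proof}

We pass from finite configurations to stationary processes by blowing up around a random point, following the method of Sandier and Serfaty \cite{SS}.

\begin{proposition}\label{prop:lower}
Let $\mu\in\mathcal P(\X)$, $\nu_N\in\Pemp$ and $0<\eps_N<\infty$ with $\eps_N/h\to\infty$.
Let $b_N,b_N'$ be positive functions on $\X$ whose logarithms have Lipschitz constants $o(1/h)$.
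Assume that both sequences converge in Lebesgue measure to the same bounded function $b$.
Then $\eta_N\coloneqq b_N'\nu_N-b_N\mu$ satisfies
\[
\liminf_{N\to\infty}h^{-d-1}Q_{\eps_N}(\eta_N)\ge\K(b).
\]
\end{proposition}

\begin{proof}
Pass to a subsequence which realizes the lower limit, and let $X$ be uniform in $\X$.
For fixed $T$, inequality \eqref{eq:local} with $Th$ in place of $T$ gives
\[
(1+o(1))\,h^{-d-1}Q_{\eps_N}(\eta_N)\ge\int_0^T\E|\Psi_{hr}*\eta_N(X)|^2\,r^d\dx r .
\]
Let $\omega_N$ be the image of $N\nu_N$ under $y\mapsto(y-X)/h$.
Since $\E\omega_N\le\lambda$, these point processes are tight in the vague topology.
Along a further subsequence, $(b(X),\rho(X),\omega_N)$ converges in law to some $(b_*,\rho_*,\omega)$.

Translating $\omega_N$ by a fixed vector amounts to shifting $X$ by $O(h)$.
This changes the law of $X$ by $O(h)$ in total variation, and it changes $(b(X),\rho(X))$ by a term which tends to zero in probability.
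Thus $\omega$ is stationary conditionally on $(b_*,\rho_*)$.

By \eqref{eq:leb}, tightness and the assumptions on the weights, we have for every $r>0$ that
\[
\Psi_{hr}*\eta_N(X)-b(X)\int\Psi_r\dx(\omega_N-\rho(X)\lambda)\to0\quad\text{in probability.}
\]
We apply Fatou's lemma and let $T\to\infty$.
By Lemma~\ref{lem:stat} for the conditional laws, the lower limit is at least $\kappa\,\E[b_*^2\rho_*^\beta]=\K(b)$.
\end{proof}

Since $Q_\infty\ge Q_1$, Lemma~\ref{lem:upper} and Proposition~\ref{prop:lower} imply
\begin{equation}\label{eq:infty}
h^{-d-1}E_{N,\infty}(\mu)\to\K(1).
\end{equation}

\paragraph{Change of weights.}
The lower bound holds for all weights simultaneously.
A sequence attaining it for one weight therefore has no excess energy anywhere, and it attains the bound for other weights as well.
We make this precise by a quadratic partition of unity, as in the IMS localization formula.

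\begin{lemma}\label{lem:weights}
In the setting of Proposition~\ref{prop:lower}, assume that $h^{-d-1}Q_{\eps_N}(\eta_N)\to\K(b)$.
\begin{itemize}
\item[i)] If $g_N(\eps_N\,\cdot)$ is bounded in $W^{d,\infty}(\R^d)$ and $g_N\to g$ in measure on $\X$, then
\begin{equation}\label{eq:weights}
\limsup_{N\to\infty}h^{-d-1}Q_{\eps_N}(g_N\eta_N)\le\K(gb).
\end{equation}
\item[ii)] If $\eps_N=\eps_0$ is constant, then $\|\eta_N\|_{H^{-s'}}=o(h^s)$, and \eqref{eq:weights} holds whenever $g_N\to g$ in $H^s(\X)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u_N$ be the image of $(\gamma\eps_Nh^{-d-1}/2)^{1/2}\eta_N$ under $x\mapsto x/\eps_N$.
Then $\|u_N\|_{H^{-s}}^2=h^{-d-1}Q_{\eps_N}(\eta_N)$ is bounded.
Proposition~\ref{prop:lower} with $\eps_N/2$ shows that $(Q_{\eps_N}-Q_{\eps_N/2})(\eta_N)=o(h^{d+1})$.
Since
\[
(1+|\zeta|^2)^{-s}-(4+|\zeta|^2)^{-s}\ge C^{-1}(1+|\zeta|^2)^{-s-1},
\]
we obtain $u_N\to0$ in $H^{-s-1}$, and by interpolation in $H^{-s'}$.

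i) Let $A\coloneqq(1-\Delta)^{-s/2}$.
We claim that $A(G_Nu_N)-G_NAu_N\to0$ in $L^2$ for every bounded sequence $G_N$ in $W^{d,\infty}$.
For the mollifications $G_N^r$ at a fixed scale $r$, this follows from Theorem~\ref{thm:sob}~iii).
Multiplication by $G_N-G_N^r$ has norm at most $Cr$ on $L^2$ and at most $C$ on $H^{-d}$.
By interpolation, its norm on $H^{-s}$ is at most $Cr^{1-s/d}$.
Since $s<d$, the claim follows by letting $r\to0$.

Now set $M\coloneqq1+\sup_N\|g_N\|_{L^\infty}^2$ and $\tilde g_N\coloneqq(M-g_N^2)^{1/2}\ge1$.
The claim applies to $g_N(\eps_N\,\cdot)$ and $\tilde g_N(\eps_N\,\cdot)$, and gives
\[
Q_{\eps_N}(g_N\eta_N)+Q_{\eps_N}(\tilde g_N\eta_N)=MQ_{\eps_N}(\eta_N)+o(h^{d+1}).
\]
The function $\log\tilde g_N$ has Lipschitz constant $O(1/\eps_N)$.
By Proposition~\ref{prop:lower}, the second summand is at least $h^{d+1}(M\K(b)-\K(gb)-o(1))$.
This proves \eqref{eq:weights}.

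ii) The first assertion was shown above.
The second one holds by i) for a fixed function in $C_c^\infty$.
It extends by density, because $\|v\eta_N\|_{H^{-s}}\le C\|v\|_{H^s(\X)}h^s$ for all $v\in H^s(\X)$.
\end{proof}

\section{Regularization above the point spacing}\label{sec:large}

For $\eps\gg h$, we show that the two bounds in Lemma~\ref{lem:basic}~ii) lead to the same limit.
We start with the potentials.
For smooth densities, limits like the one in part ii) are familiar from bi-stochastic kernel normalization \cite{MC}.

\begin{lemma}\label{lem:pot}
\begin{itemize}
\item[i)] Fix $\eps_0>0$. For all $\eps\ge\eps_0$, $\mu\in\mathcal P(\X)$ and $x\in\X$, the functions
\[k_\eps(x-\cdot)-1,\qquad a_\mu-1,\qquad 1/a_\mu-1,\qquad p(x,\cdot)-1\]
have norm at most $C/\eps$ in $H^{s'}(\X)$.
The map $\eps\mapsto a_{\mu,\eps}$ is continuous from $(0,\infty]$ to $H^s(\X)$.
\item[ii)] Let $\mu$ be regular and $0<\eps\le1$. Within distance $\eps$ of $\X$ we have
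\[C^{-1}\le\eps^da_\mu^2\le C,\qquad|\nabla^ja_\mu|\le C\eps^{-j}a_\mu\quad(j\le d).\]
Moreover, $\gamma\eps^da_{\mu,\eps}^2\to1/\rho$ almost everywhere in $\X$ as $\eps\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
i) The Fourier transform of $\eps k_\eps$ is at most $\gamma|\zeta|^{-d-1}$.
Hence the part of $\eps k_\eps$ with frequencies $|\zeta|>1$ is bounded in $H^{s'}$.
The remaining part is even, and its derivatives of each order $j\ge2$ are bounded uniformly in $\eps$.
Thus $\eps(k_\eps-k_\eps(0))$ is bounded in $H^{s'}$ on bounded sets, which is the first estimate.

Integrating \eqref{eq:a} against $\mu$ shows that the mass of $a_\mu\mu$ lies in $[1,e^{\sqrt d/(2\eps)}]$.
So $1/a_\mu=k_\eps*(a_\mu\mu)$ satisfies the claimed estimate and is bounded below on $\X$.
The estimates for $a_\mu$ and $p$ follow from Theorem~\ref{thm:sob}~i).
Continuity follows from the compact embedding into $H^s(\X)$ and uniqueness in \eqref{eq:a}.

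ii) Let $x\in\X$.
Inserting $a_\mu(y)\ge a_\mu(x)k_\eps(x-y)$ into \eqref{eq:a} gives $a_\mu(x)^2\le C\eps^{-d}$.
Inserting this upper bound into \eqref{eq:a} gives the lower one.
Both extend to distance $\eps$, since $f_\mu$ is $1$-Lipschitz.
For $j\le d$, the weak derivatives of $k_\eps$ are integrable functions with
\begin{equation}\label{eq:dk}
|\nabla^jk_\eps(z)|\le C\eps^{-j}\bigl(1+|z/\eps|^{1-d}\bigr)k_\eps(z).
\end{equation}
Hence $|\nabla^j(1/a_\mu)|\le C\eps^{d/2-j}$, which implies the derivative bounds.

Let $x$ be an interior Lebesgue point of $\rho$.
By the Arzel\`a--Ascoli theorem, the functions $(\gamma\eps^d\rho(x))^{1/2}a_{\mu,\eps}(x+\eps\,\cdot)$ have locally uniform limit points $b$ as $\eps\to0$.
Each of them satisfies $b\,(k_1*b)=\gamma$ on $\R^d$ and $0<m\coloneqq\inf b\le M\coloneqq\sup b<\infty$.
The equation gives $1/M\ge m$ and $1/m\le M$, so that $mM=1$.
Translating $b$ along a maximizing sequence, we find a solution $\tilde b\ge m$ with $\tilde b(0)=M$.
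Then $k_1*\tilde b(0)=\gamma m$, which forces $\tilde b\equiv m$.
Hence $m=M=1$.
\end{proof}

\paragraph{Parameters bounded from below.}
Here no assumption on $\mu$ is needed.

\begin{proposition}\label{prop:fixed}
Let $\mu\in\mathcal P(\X)$, $\eps_N\to\eps\in(0,\infty]$ and $a\coloneqq a_{\mu,\eps}$.
Then $h^{-d-1}E_{N,\eps_N}(\mu)\to\K(a)$.
Further, for $\nu_N\in\Pemp$ we have
\[
h^{-d-1}S_{\eps_N}(\mu,\nu_N)\to\K(a)\quad\Longleftrightarrow\quad h^{-d-1}S_\infty(\mu,\nu_N)\to\K(1).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:infty}, we may assume $0<\eps_0\le\eps_N<\infty$.
The functions $a_\mu$, $a_{\nu_N}$ and $p$ refer to the parameter $\eps_N$.
Set $\xi_N\coloneqq\nu_N-\mu$ and $\eta_N\coloneqq a_{\nu_N}\nu_N-a_\mu\mu$.
By \eqref{eq:a},
\begin{equation}\label{eq:diff}
k_{\eps_N}*\eta_N=1/a_{\nu_N}-1/a_\mu .
\end{equation}

\emph{Step 1: lower bound.}
Suppose that $S_{\eps_N}(\mu,\nu_N)\to0$, as is the case for minimizers.
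By Lemma~\ref{lem:basic}, \eqref{eq:conv}, \eqref{eq:diff} and Lemma~\ref{lem:pot}~i), both $a_\mu$ and $a_{\nu_N}$ tend to $a$ uniformly on $\X$.
Their logarithms are $1/\eps_0$-Lipschitz.
Proposition~\ref{prop:lower} yields
\begin{equation}\label{eq:chain}
S_{\eps_N}(\mu,\nu_N)\ge Q_{\eps_N}(\eta_N)\ge Q_{\eps_0}(\eta_N)\ge(\K(a)-o(1))h^{d+1}.
\end{equation}

\emph{Step 2: from $S_\infty$ to $S_{\eps_N}$.}
Assume $h^{-d-1}Q_\infty(\xi_N)\to\K(1)$.
Since $Q_{\eps_0}\le Q_\infty$, Proposition~\ref{prop:lower} shows that Lemma~\ref{lem:weights}~ii) applies to $\xi_N$.
Thus $\|\xi_N\|_{H^{-s'}}=o(h^s)$.
Set $q(x)\coloneqq\int p(x,y)\dx\xi_N(y)$.
As $\xi_N$ has mass zero, Lemma~\ref{lem:pot}~i) gives
\[
\|a_\mu\xi_N\|_{H^{-s'}}=o(h^s),\qquad\Bigl|\int a_\mu\dx\xi_N\Bigr|+\|q\|_{C(\X)}=o(h^s/\eps_N).
\]
By \eqref{eq:compare} and Lemma~\ref{lem:weights}~ii),
\[
Q_{\eps_N}(a_\mu\xi_N)=Q_{\eps_0}(a_\mu\xi_N)+o(h^{d+1})\le(\K(a)+o(1))h^{d+1}.
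\]
The measure $(p(x,y)-q(x))\,\mu\otimes\nu_N$ has the marginals $\mu$ and $\nu_N$.
It is non-negative for large $N$, because $p\ge1/C$ on $\X^2$.
Bounding $\KL$ by the $\chi^2$-divergence, we get $\eps_NR\le C\eps_N\|q\|_{C(\X)}^2=o(h^{d+1})$.
Lemma~\ref{lem:basic}~ii) and Step~1 now prove the implication from right to left.
Together with \eqref{eq:infty}, they also give the limit of the minimal error.

\emph{Step 3: from $S_{\eps_N}$ to $S_\infty$.}
Assume $h^{-d-1}S_{\eps_N}(\mu,\nu_N)\to\K(a)$.
By \eqref{eq:chain}, Lemma~\ref{lem:weights}~ii) applies to $\eta_N$, so that $\|\eta_N\|_{H^{-s'}}=o(h^s)$.
By \eqref{eq:diff},
\[
\xi_N=\eta_N/a_{\nu_N}+(k_{\eps_N}*\eta_N)\,a_\mu\mu .
\]
Lemma~\ref{lem:pot}~i) shows that the last summand is $o(h^s)$ in total variation, and hence in $H^{-s}$.
The functions $1/a_{\nu_N}$ are bounded in $H^{s'}(\X)$ and converge uniformly, so they tend to $1/a$ in $H^s(\X)$.
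We conclude that $\|\xi_N\|_{H^{-s'}}=o(h^s)$ and, by Lemma~\ref{lem:weights}~ii), that $Q_{\eps_0}(\xi_N)\le(\K(1)+o(1))h^{d+1}$.
Now \eqref{eq:compare} and \eqref{eq:infty} complete the proof.
\end{proof}

\paragraph{Vanishing parameters.}
If $\eps\to0$, the kernel $p$ is no longer bounded below, and the explicit coupling from Step~2 is not available.
We estimate $R$ through the dual problem instead.
The following bound is uniform in $\eps$ and does not require $\nu$ to be close to $\mu$.

\begin{lemma}\label{lem:R}
Let $\mu$ be regular, $0<\eps\le1$, $\nu\in\mathcal P(\X)$ and $\xi=\nu-\mu$. Then
\[
R\le C\int\frac{|\hat\xi(\zeta)|^2}{|\eps\zeta|^2+|\eps\zeta|^{2d}}\dx\zeta .
\]
\end{lemma}

\begin{proof}
Let $(\varphi,\psi)$ be a $1$-Lipschitz optimal pair in \eqref{eq:dual} satisfying \eqref{eq:T}.
The functions $u\coloneqq(\varphi-f_\mu)/\eps$ and $v\coloneqq(f_\mu-\psi)/\eps$ are $2/\eps$-Lipschitz, and
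\begin{equation}\label{eq:uv}
e^{v(y)}=\int e^{u(x)}p(x,y)\dx\mu(x).
\end{equation}
With $\Phi(t)\coloneqq e^t-1-t$, equations \eqref{eq:R} and \eqref{eq:uv} give
\begin{equation}\label{eq:RJ}
R=-\int v\dx\xi-J,\qquad J\coloneqq\int(v-u)\dx\mu=\int\Phi\bigl(u(x)-v(y)\bigr)\,p\dx(\mu\otimes\mu)\ge0 .
\end{equation}
We claim that
\begin{equation}\label{eq:dv}
\eps^{2j}\|\nabla^jv\|_{L^2(\X)}^2\le CJ,\qquad1\le j\le d .
\end{equation}

In the proof of this claim, all points lie in $\X$.
Define
\[
V(y)\coloneqq\int\Bigl(1+\Bigl|\frac{x-y}\eps\Bigr|^{1-d}\Bigr)\bigl|e^{u(x)-v(y)}-1\bigr|\,p(x,y)\dx\mu(x).
\]
We differentiate \eqref{eq:uv} and use $\int\nabla_y^jp(x,y)\dx\mu(x)=0$, \eqref{eq:dk} and Lemma~\ref{lem:pot}~ii).
This gives $\eps^j|e^{-v}\nabla^je^v|\le CV$.
For $|x-y|\le2\eps$, the value $p(x,y)$ is comparable to $\eps^{-d}$.
Restricting the integral in \eqref{eq:uv} to the ball of radius $\eps$ around $y$, we see that $u(x)-v(y)\le C$ for such pairs.
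Together with \eqref{eq:uv}, this implies $V\le C$.
The entries of $\eps^j\nabla^jv$ are polynomials without constant term in the entries of $\eps^ie^{-v}\nabla^ie^v$, $1\le i\le j$.
Hence $\eps^j|\nabla^jv|\le CV$, and it remains to prove $\|V\|_{L^2(\X)}^2\le CJ$.

Write $V=V_0+V_1$ for the contributions of $|x-y|\le\eps$ and $|x-y|>\eps$.
Pinsker's inequality for the probability measures $p(\cdot,y)\mu$ and $e^{u-v(y)}p(\cdot,y)\mu$ gives
\[
V_1(y)^2\le C\int\Phi\bigl(u(x)-v(y)\bigr)p(x,y)\dx\mu(x),
\]
and the right-hand side has integral at most $CJ$.
For $V_0$, set $g(x,y)\coloneqq\min\{1,|u(x)-v(y)|\}$.
As $u(x)-v(y)\le C$ on the relevant set, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:V0}
V_0(y)^2\le C\eps^{-d}\int_{|x-y|\le\eps}\Bigl|\frac{x-y}\eps\Bigr|^{1-d}g(x,y)^2\dx x .
\end{equation}
Since $\min\{1,t^2\}\le C\Phi(t)$, the functions
\[
G_1(x)\coloneqq\eps^{-d}\int_{|x-y'|\le2\eps}g(x,y')^2\dx y',\qquad G_2(y)\coloneqq\eps^{-d}\int_{|x'-y|\le2\eps}g(x',y)^2\dx x'
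\]
and $G_3(y)\coloneqq\eps^{-d}\int_{|y'-y|\le\eps}G_2(y')\dx y'$ have integrals at most $CJ$.
We square the inequality $g(x,y)\le g(x,y')+g(x',y')+g(x',y)$ and average over $x',y'$ within distance $\eps$ of $y$.
For $|x-y|\le\eps$, this gives
\[
g(x,y)^2\le C\bigl(G_1(x)+G_2(y)+G_3(y)\bigr).
\]
The kernel in \eqref{eq:V0} has bounded integrals in each variable.
Hence $\|V_0\|_{L^2(\X)}^2\le CJ$, and \eqref{eq:dv} is proved.

Subtract from $v$ its mean over $\X$ and extend the result by Theorem~\ref{thm:sob}~ii) to a function $w$ on $\R^d$.
Poincar\'e's inequality and \eqref{eq:dv} give $\eps^2\|w\|_{H^1}^2+\eps^{2d}\|w\|_{H^d}^2\le CJ$.
Let $I$ denote the integral in the assertion.
Parseval's identity and the Cauchy--Schwarz inequality yield $|\int v\dx\xi|=|\int w\dx\xi|\le C(IJ)^{1/2}$.
By \eqref{eq:RJ}, we obtain $R\le C(IJ)^{1/2}-J\le CI$.
\end{proof}

\begin{proposition}\label{prop:meso}
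Let $\mu$ be regular, $\eps_N\to0$ and $\eps_N/h\to\infty$.
Then
\[\gamma\eps_N^dh^{-d-1}E_{N,\eps_N}(\mu)\to\K(\rho^{-1/2}).\]
The same limit holds with $S_{\eps_N}(\mu,\nu_N)$ in place of $E_{N,\eps_N}(\mu)$ whenever $\nu_N\in\Pemp$ and $h^{-d-1}S_\infty(\mu,\nu_N)\to\K(1)$.
\end{proposition}

\begin{proof}
We write $\eps=\eps_N$ and $b_N\coloneqq(\gamma\eps^d)^{1/2}a_\mu$.
By Lemma~\ref{lem:pot}~ii), $b_N\to\rho^{-1/2}$ almost everywhere.

First let $\nu_N$ minimize $S_\eps(\mu,\cdot)$, and set $b_N'\coloneqq(\gamma\eps^d)^{1/2}a_{\nu_N}$.
From \eqref{eq:diff}, \eqref{eq:conv} and Lemma~\ref{lem:basic}, we get
\[
\|1/b_N'-1/b_N\|_{L^2}^2\le2E_{N,\eps}(\mu)/\eps\le Ch/\eps\to0 .
\]
Hence $b_N'\to\rho^{-1/2}$ in measure on $\X$.
Proposition~\ref{prop:lower} gives
\[
\gamma\eps^dE_{N,\eps}(\mu)\ge Q_\eps(b_N'\nu_N-b_N\mu)\ge\bigl(\K(\rho^{-1/2})-o(1)\bigr)h^{d+1}.
\]

Now let $\xi_N=\nu_N-\mu$ satisfy $h^{-d-1}Q_\infty(\xi_N)\to\K(1)$.
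Such sequences exist by \eqref{eq:infty}.
For every fixed $T\ge1$, Proposition~\ref{prop:lower} shows that
\begin{equation}\label{eq:nolow}
Q_\infty(\xi_N)-Q_{\eps/T}(\xi_N)=o(h^{d+1}).
\end{equation}
Let $g_N$ be obtained from $b_N$ by a smooth cutoff at scale $\eps$ which equals one on $\X$ and vanishes beyond distance $\eps$.
By Lemma~\ref{lem:pot}~ii) and \eqref{eq:nolow} with $T=1$, we can apply Lemma~\ref{lem:weights}~i) and obtain
\[
\gamma\eps^dQ_\eps(a_\mu\xi_N)=Q_\eps(g_N\xi_N)\le\bigl(\K(\rho^{-1/2})+o(1)\bigr)h^{d+1}.
\]
Further, $(t^2+t^{2d})^{-1}\le t^{-d-1}\min\{1,t^{1-d}\}$ for $t>0$.
Thus Lemma~\ref{lem:R} implies
\[
\eps^{d+1}R\le C\int_{|\eps\zeta|\le T}\frac{|\hat\xi_N(\zeta)|^2}{|\zeta|^{d+1}}\dx\zeta+CT^{1-d}Q_\infty(\xi_N).
\]
On the domain of this integral, the weight of $Q_{\eps/T}$ is at most $2^{-s}$ times the weight of $Q_\infty$.
So the integral is $o(h^{d+1})$ by \eqref{eq:nolow}.
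Since $T$ is arbitrary, $\eps^{d+1}R=o(h^{d+1})$.
The upper bound now follows from Lemma~\ref{lem:basic}~ii).
\end{proof}

\section{Regularization at the point spacing}\label{sec:crit}

For $\eps=O(h)$, we do not use a quadratic approximation.
Instead, we show that $S_\eps$ is almost additive in space.
Splitting a measure changes each of the three transport terms by an entropy of mixing, which is as large as the dithering error when $\eps\asymp h$.
The point is that these entropies cancel in $S_\eps$.

\paragraph{Mixtures.}
We write $H$ for Shannon entropy and $I$ for mutual information.
For a cell $B$ of a grid of width $\ell$ and $\delta\in(0,1)$, let $B^\delta$ be the closed concentric cube of side $(1-\delta)\ell$.

\begin{lemma}\label{lem:mix}
Let $0\le\eps<\infty$, and let $\mu=\sum_iw_i\mu_i$, $\nu=\sum_iw_i\nu_i$ be finite mixtures of compactly supported probability measures with $w_i>0$.
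Set $\Delta\coloneqq S_\eps(\mu,\nu)-\sum_iw_iS_\eps(\mu_i,\nu_i)$.
\begin{itemize}
\item[i)] It holds $\Delta\le\eps H(w)$.
\item[ii)] Let the law of $(X,Y)$ be an optimal plan for $\OT_\eps(\mu,\nu)$.
Let $Z$ have the law $w$, and let $\mu_i,\nu_i$ be the laws of $X,Y$ given $Z=i$.
Then $\Delta\ge-\eps\bigl(H(Z|X)+H(Z|Y)\bigr)$.
\item[iii)] If $\mu_i,\nu_i$ are supported in $B_i^\delta$ for distinct cells $B_i$ and $\eps\le\delta\ell$, then $\Delta\le C\delta^{-d-1}\eps^2/\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\eps=0$, we simply add or split transport plans.
Let $\eps>0$.
The $\KL$ term of a plan is its mutual information, and the chain rule reads
\begin{equation}\label{eq:info}
I(X;Y)+I(X;Z|Y)=I(X;Y|Z)+H(Z)-H(Z|X).
\end{equation}
Applied to the mixture of optimal plans for the pairs $(\mu_i,\nu_i)$, it gives
\begin{equation}\label{eq:sub}
\OT_\eps(\mu,\nu)\le\sum_iw_i\OT_\eps(\mu_i,\nu_i)+\eps H(w).
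\end{equation}

i) This follows from \eqref{eq:sub}, because $\mu\mapsto\OT_\eps(\mu,\mu)$ is concave for the positive definite universal kernel $k_\eps$, see \cite{FSV}.

ii) The conditional laws of $(X,Y)$ are admissible plans.
By \eqref{eq:info} and $I(X;Z|Y)\le H(Z|Y)$,
\[
\sum_iw_i\OT_\eps(\mu_i,\nu_i)\le\OT_\eps(\mu,\nu)+\eps\bigl(H(Z|X)+H(Z|Y)-H(w)\bigr).
\]
It remains to apply \eqref{eq:sub} to the two self-transport terms.

iii) Let $\alpha_i\coloneqq a_{\mu_i}\mu_i$ and $K_{ij}\coloneqq\int k_\eps*\alpha_i\dx\alpha_j$, so that $K_{ii}=1$.
In \eqref{eq:dual}, choose $\varphi=\psi=f_{\mu_i}-\frac\eps2\log w_i$ on $B_i^\delta$.
This yields
\[
\OT_\eps(\mu,\mu)\ge\sum_iw_i\OT_\eps(\mu_i,\mu_i)+\eps H(w)-\eps\sum_{i\ne j}\sqrt{w_iw_j}\,K_{ij}.
\]
Split $B_i$ into $\lceil\ell/\eps\rceil^d$ equal cubes.
Then $K_{ii}=1$ and the Cauchy--Schwarz inequality imply $\|\alpha_i\|_\M^2\le C(\ell/\eps)^d$.
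If $B_j=B_i+\ell z$ with $z\in\mathbb Z^d\setminus\{0\}$, the supports have distance at least $\delta\ell|z|_\infty$.
Hence
\[
\sum_{i\ne j}\sqrt{w_iw_j}\,K_{ij}\le\max_i\sum_{j\ne i}K_{ij}\le C(\ell/\eps)^de^{-\delta\ell/\eps}\le C\delta^{-d-1}\eps/\ell .
\]
The same holds for $\nu$, and \eqref{eq:sub} gives the assertion.
\end{proof}

For measures of equal mass $n$, we set $S_\eps(\sigma,\omega)\coloneqq nS_\eps(\sigma/n,\omega/n)$.
For $\sigma$ of mass $n\in\N_0$ and a non-empty compact set $A$, let $F_\eps(\sigma,A)$ be the minimum of $S_\eps(\sigma,\omega)$ over the $n$-configurations in $A$, with $F_\eps(0,A)=0$.
Thus $N^{1/d}E_{N,\eps}(\mu)=N^{-\beta}F_\eps(N\mu,\X)$.
Dilating space and $\eps$ by $r$ multiplies $F$ by $r$.

\begin{lemma}\label{lem:stab}
Let $0\le\eps<\infty$, and let $A$ lie in a cube of side $\ell$.
Let $\sigma,\sigma'\ge0$ be compactly supported with integer masses $n,n'$, where $\supp\sigma'\subset A$.
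With $M\coloneqq1+\|\sigma-\sigma'\|_\M$, it holds
\[
F_\eps(\sigma',A)\le F_\eps(\sigma,A)+C\ell M^\beta+C\eps\sqrt{M(n+n')} .
\]
\end{lemma}

\begin{proof}
Choose a measure $\sigma_0\ge0$ below $\sigma$ and $\sigma'$ with integer mass $n_0\ge\max\{n,n'\}-M$.
If $n_0=0$, the claim follows from Lemma~\ref{lem:strat} and $S_\eps\le W_1$.
Otherwise, let $\omega$ attain $F_\eps(\sigma,A)$, and let $\pi$ be an optimal plan between $\sigma$ and $\omega$.
Let $\omega_0\le\omega$ be the second marginal of $\frac{\mathrm d\sigma_0}{\mathrm d\sigma}(x)\,\pi$.
By Lemma~\ref{lem:mix}~ii), $S_\eps\ge0$ and $H(t,1-t)\le C\sqrt t$, we have
\[
S_\eps(\sigma_0,\omega_0)\le F_\eps(\sigma,A)+C\eps\sqrt{Mn}.
\]
The measure $\omega-\omega_0$ has mass $n-n_0\le M$ and puts a weight in $[0,1]$ on each of the $n$ points of $\omega$.
Delete the $n-n_0$ points which Lemma~\ref{lem:strat} selects for this measure.
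This leaves an $n_0$-configuration $\omega_1$ with $W_1(\omega_0,\omega_1)\le C\ell M^\beta$, since $W_1$ depends only on the difference of its arguments.
By Lemma~\ref{lem:basic}~i), replacing $\omega_0$ by $\omega_1$ costs at most $C\ell M^\beta$.

Finally, Lemma~\ref{lem:strat} provides a configuration $\omega_2$ in $A$ with $S_\eps(\sigma'-\sigma_0,\omega_2)\le C\ell M^\beta$.
Lemma~\ref{lem:mix}~i) shows that $\omega_1+\omega_2$ satisfies the claimed bound.
\end{proof}

\paragraph{The limit function.}
We first treat the uniform measure.

\begin{proposition}\label{prop:cube}
There is a bounded continuous function $\Theta$ on $[0,\infty)$ such that $N^{1/d}E_{N,\eps_N}(\lambda|_\X)\to\Theta(t)$ whenever $\gamma N\eps_N^d\to t$.
\end{proposition}

\begin{proof}
Write $E_{N,\eps}=E_{N,\eps}(\lambda|_\X)$.
For $t>0$, define $\Theta(t)\le C$ as the lower limit of $n^{1/d}E_{n,\eps'}$ as $n\to\infty$ and $t'\coloneqq\gamma n(\eps')^d\to t$.
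Fix $\delta\in(0,\frac12)$ and a pair $(n,\eps')$ with $\eps'\le\delta$ and $|t'/t-1|\le\delta$.

Dilate the measure $n\lambda|_\X$ and an optimal configuration for it by $r\coloneqq\eps_N/\eps'$.
Place a copy in $B^\delta$ for every cell $B\subset\X$ of a grid of width $r/(1-\delta)$.
There are at most $r^{-d}$ copies, and their density $nr^{-d}$ satisfies $nr^{-d}/N\to t'/t$.
Hence the sum $\sigma$ of the copied measures satisfies $\|\sigma-N\lambda|_\X\|_\M\le C\delta N$ for large $N$.
Lemma~\ref{lem:mix}~iii) gives
\[
F_{\eps_N}(\sigma,\X)\le(nr^{-d})^\beta\,n^{1/d}\bigl(E_{n,\eps'}+C\delta^{-d-1}(\eps')^2\bigr).
\]
Since $N\eps_N=O(N^\beta)$, Lemma~\ref{lem:stab} yields
\[
\limsup_NN^{1/d}E_{N,\eps_N}\le(1+\delta)\,n^{1/d}\bigl(E_{n,\eps'}+C\delta^{-d-1}(\eps')^2\bigr)+C\sqrt\delta ,
\]
where $C$ may depend on $t$.
Let $(n,\eps')$ run through a sequence realizing $\Theta(t)$, so that $n^{1/d}(\eps')^2\to0$.
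Then $\delta\to0$ proves the claim for $t>0$.

The same construction with $\eps_N=\eps'=0$ and $r=(n/N)^{1/d}$ shows that $\Theta(0)\coloneqq\lim_NN^{1/d}E_{N,0}$ exists, which is known from \cite{Qua}.
Now let $\eps=\eps_N>0$ with $N\eps^d\to0$, and let $\nu\in\Pemp$.
By Gibbs' variational principle, every $\pi\in\Pi(\lambda|_\X,\nu)$ satisfies
\[
\delta\int c\dx\pi+\eps\KL(\pi,\lambda|_\X\otimes\nu)\ge-\eps\log\bigl(\gamma\eps^d\delta^{-d}\bigr).
\]
The diagonal plan gives $\OT_\eps(\nu,\nu)\le\eps\log N$, and Lemma~\ref{lem:pot}~ii) gives $\OT_\eps(\lambda|_\X,\lambda|_\X)\le\eps\log(C\eps^{-d})$.
Thus
\[
S_\eps(\lambda|_\X,\nu)\ge(1-\delta)W_1(\lambda|_\X,\nu)-\tfrac\eps2\log\bigl(C\delta^{-2d}N\eps^d\bigr).
\]
For large $N$ the logarithm is negative, so that $(1-\delta)E_{N,0}\le E_{N,\eps}\le E_{N,0}$.
This settles $t=0$.
Since the convergence holds along all admissible sequences $\eps_N$, a diagonal argument shows that $\Theta$ is continuous.
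\end{proof}

\begin{proposition}\label{prop:crit}
If $\mu\in\mathcal P(\X)$ and $\gamma N\eps_N^d\to t<\infty$, then $N^{1/d}E_{N,\eps_N}(\mu)\to\int_\X\rho^\beta\,\Theta(t\rho)\dx x$.
\end{proposition}

\begin{proof}
For a finite measure $\sigma\ge0$ on $A$, let $\sigma_N$ be the multiple of $\sigma$ with mass $\lfloor N\|\sigma\|_\M\rfloor$.
Denote by $\underline F(\sigma,A)$ and $\overline F(\sigma,A)$ the lower and upper limit of $N^{-\beta}F_{\eps_N}(\sigma_N,A)$, with value zero if $\sigma=0$.
If $A$ lies in a cube of side $\ell$, both limits are at most $C\ell\|\sigma\|_\M^\beta$.
By Lemma~\ref{lem:stab}, replacing $\sigma$ by another measure $\sigma'$ on $A$ changes them by at most
\begin{equation}\label{eq:mod}
C\ell\|\sigma-\sigma'\|_\M^\beta+C\|\sigma-\sigma'\|_\M^{1/2}\|\sigma+\sigma'\|_\M^{1/2},
\end{equation}
where $C$ depends on $t$.
For a cube $A$ and $\tau\ge0$, Proposition~\ref{prop:cube} and dilation give
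\begin{equation}\label{eq:const}
\underline F(\tau\lambda|_A,A)=\overline F(\tau\lambda|_A,A)=\lambda(A)\,\tau^\beta\,\Theta(t\tau).
\end{equation}
For each $\ell\in(0,1)$, choose a grid of width $\ell$ whose hyperplanes are $\mu$-null.

\emph{Lower bound.}
Let $\nu_N$ be a minimizer and let $(X,Y)$ realize an optimal plan.
Then
\[
\E|X-Y|\le\OT_{\eps_N}(\mu,\nu_N)\le Ch+\tfrac12\OT_{\eps_N}(\mu,\mu)+\tfrac12\eps_N\log N\to0 .
\]
Let $Z$ be the half-open cell containing $Y$.
As the hyperplanes are $\mu$-null, $\mathbb P(X\notin Z)\to0$.
Fano's inequality gives $H(Z|X)\to0$, while $H(Z|Y)=0$.
The measures $\sigma_B\coloneqq N\,\mathbb P(X\in\cdot\,,Z=B)$ have integer mass and satisfy $\|\sigma_B-N\mu|_B\|_\M=o(N)$.
By Lemma~\ref{lem:mix}~ii),
\[
\sum_BF_{\eps_N}(\sigma_B,\bar B\cap\X)\le F_{\eps_N}(N\mu,\X)+o(N^\beta).
\]
Lemma~\ref{lem:stab} allows us to replace $\sigma_B$ by $(\mu|_B)_N$.
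Hence
\begin{equation}\label{eq:lowsum}
\sum_B\underline F(\mu|_B,\bar B\cap\X)\le\underline F(\mu,\X).
\end{equation}

\emph{Upper bound.}
Choose $\delta=\delta(\ell)\le\ell$ so small that \eqref{eq:mod}, applied on $\X$ to $\mu$ and $\sum_B\mu|_{B^\delta}$, is at most $\ell$.
Since $N\eps_N^2=o(N^\beta)$, Lemmas~\ref{lem:mix}~iii) and~\ref{lem:stab} give
\begin{equation}\label{eq:upsum}
\overline F(\mu,\X)\le\sum_B\overline F(\mu|_{B^\delta},B^\delta\cap\X)+\ell .
\end{equation}

Write the sums in \eqref{eq:lowsum} and \eqref{eq:upsum} as integrals of step functions on the grid.
These functions are bounded by $C(\ell^{-d}\mu(B))^\beta$, so they are uniformly integrable.
By \eqref{eq:leb}, \eqref{eq:mod} and \eqref{eq:const}, they converge almost everywhere to $\rho^\beta\Theta(t\rho)$ along a sequence $\ell\to0$.
Vitali's theorem concludes the proof.
\end{proof}

\section{Matching the regimes and examples}\label{sec:match}

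\begin{proof}[Proof of Theorem~\ref{thm:regimes}]
The three limits are given by Propositions~\ref{prop:crit}, \ref{prop:meso} and~\ref{prop:fixed}.

To prove positivity, let $\mu=\lambda|_\X$ and $\nu\in\Pemp$.
For a small constant $c_0>0$, the centers of those balls of radius $c_0h$ which lie in $\X$ and miss $\supp\nu$ form a set of volume at least $\frac12$.
Hence $W_1(\mu,\nu)\ge c_0h/2$ and $\Theta(0)>0$.
For $0<\eps\le1$ and $r\le c_0h$, Lemma~\ref{lem:pot}~ii) gives $|\Psi_r*(a_\nu\nu-a_\mu\mu)|^2\ge C^{-1}\eps^{-d}$ on this set.
By Lemma~\ref{lem:basic} and \eqref{eq:local} with $T=c_0\min\{h,\eps\}$, we obtain
\[
E_{N,\eps}(\lambda|_\X)\ge C^{-1}\eps^{-d}\min\{h,\eps\}^{d+1}.
\]
This shows $\Theta(t)>0$ for $t>0$ and, taking $\eps=1$, that $\kappa>0$.

Finally, let $t_j\to\infty$.
By Proposition~\ref{prop:cube}, we can choose increasing integers $N_j$ such that $\eps_j\coloneqq(t_j/(\gamma N_j))^{1/d}\le1/j$ and
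\[
t_j\bigl|N_j^{1/d}E_{N_j,\eps_j}(\lambda|_\X)-\Theta(t_j)\bigr|\le1/j .
\]
Proposition~\ref{prop:meso} then gives $t_j\Theta(t_j)\to\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Every sequence of pairs $(N,\eps_N)$ with $N\to\infty$ has a subsequence in one of the regimes of Theorem~\ref{thm:regimes}.
It suffices to show that the quotient tends to one along such a subsequence.
In regime i), Lemma~\ref{lem:pot}~ii) gives $N/a_\mu^2\to t\rho$ almost everywhere, and dominated convergence applies.
In the other regimes, $N/a_\mu^2\to\infty$ uniformly on $\X$.
So the denominator equals $(1+o(1))N^{-1}\K(a_{\mu,\eps_N})$, which matches Theorem~\ref{thm:regimes} by Lemma~\ref{lem:pot}.
The last assertion holds because $\Theta(t)$ is comparable to $(1+t)^{-1}$ and $a_\mu^{-2}$ is comparable to $\min\{1,\eps\}^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
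Passing to subsequences, we may assume that $\eps_N$ converges in $[0,\infty]$.
As $\mu$ is not purely singular and $\kappa>0$, the relevant limits in \eqref{eq:infty} and in Propositions~\ref{prop:fixed} and~\ref{prop:meso} are positive.
The assertions follow from the second parts of these propositions.
\end{proof}

\begin{remark}\textbf{(No converse at the point spacing)}
Let $\mu$ be regular, $\eps_N=O(h)$, and let $\nu_N$ minimize $S_{\eps_N}(\mu,\cdot)$.
By Lemma~\ref{lem:basic}~i), the image of $\nu_N$ under $x\mapsto(1-h^{5/4})x$ is still asymptotically optimal.
The proof of Proposition~\ref{prop:crit} shows that $\nu_N$ converges weakly to $\mu$, so the two barycenters differ by at least $h^{5/4}/C$.
Further, $|\int x\dx\xi|^2\le C\|\xi\|_{H^{-s}}^2\le CQ_\infty(\xi)$ for $\xi$ of mass zero on $\X$.
Hence one of the two measures has $S_\infty\ge h^{5/2}/C$, which is much larger than $h^{d+1}$.
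Thus an asymptotically optimal sequence in this regime can miss even the optimal order of the discrepancy.
\end{remark}

\paragraph{Explicit constants.}
In three dimensions, $\kappa$ can be computed from universal optimality, in the manner of \cite{PS}.
The planar case rests on the preprint \cite{OAI}.
None of the preceding results depends on it.

\begin{proposition}\label{prop:lattice}
Let $d\in\{2,8,24\}$, and let $\Lambda$ be the lattice from Theorem~\ref{thm:univ} with dual lattice $\Lambda^*$. Then
\[
\kappa=\frac\gamma2\sum_{w\in2\pi\Lambda^*\setminus\{0\}}|w|^{-d-1}.
\]
\end{proposition}

\begin{proof}
For the uniformly shifted lattice, $\Sigma$ is the counting measure on $2\pi\Lambda^*\setminus\{0\}$.
Lemma~\ref{lem:stat} and \eqref{eq:W} give the upper bound on $\kappa$.

Conversely, let $L\in\N$, let $\omega$ be a random $L^d$-configuration with mean $\lambda|_{L\X}$, and set $\eta\coloneqq\omega-\lambda|_{L\X}$.
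Fill $mL\X$ with $m^d$ independent translated copies of $\omega$ and extend periodically.
Apply Theorem~\ref{thm:univ} with a Gaussian $g$, use Poisson summation and take expectations.
The zero frequencies cancel, and we obtain
\[
\frac{m^d}{(mL)^{2d}}\sum_{w\in\frac{2\pi}{mL}\mathbb Z^d}\hat g(w)\,\E|\hat\eta(w)|^2\ge\sum_{w\in2\pi\Lambda^*\setminus\{0\}}\hat g(w).
\]
As $m\to\infty$, the left-hand side tends to $(2\pi L)^{-d}\int\hat g\,\E|\hat\eta|^2\dx\zeta$.
Since $|\zeta|^{-d-1}$ is a positive mixture of Gaussians, $L^{-d}\E\,Q_\infty(\eta)$ is at least the claimed value.
We take the infimum over $\omega$ and let $L\to\infty$.
\end{proof}

\begin{example}
Let $d=2$, so that $\gamma=2\pi$.
By \cite[Thm.~1.3]{Qua} and Fejes T\'oth's theorem, see \cite{GL}, $\Theta(0)\approx0.3772$ is the mean distance to the center in a regular hexagon of area one.
Proposition~\ref{prop:lattice} gives $\kappa=(8\pi^2)^{-1}\sum_{z\in\Lambda\setminus\{0\}}|z|^{-3}\approx0.1126$.
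For the uniform measure on the unit square, the error is asymptotic to
\[
\Theta(0)\,N^{-1/2}\quad\text{if }\eps\ll N^{-1/2},\qquad\frac{\kappa}{2\pi}\,\eps^{-2}N^{-3/2}\quad\text{if }N^{-1/2}\ll\eps\ll1,\qquad\kappa N^{-3/2}\quad\text{if }\eps\gg1 .
\]
The truncated Gaussian used for dithering in \cite[Sect.~7]{NS} is regular after rescaling the square.
Hence all results of Section~\ref{sec:dither} apply to it.
\end{example}

\section{Conclusions}\label{sec:concl}

For the Euclidean cost and regular measures on a cube of dimension $d\ge2$, we have determined the leading term of the optimal Sinkhorn dithering error uniformly in $\eps$.
The passage from optimal transport to discrepancy takes place when $\eps$ is comparable to the spacing of the points.
Above this scale, the parameter changes the size of the error, but discrepancy minimizers remain optimal to leading order.

Several questions remain open.
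We know $\Theta$ only as a limit, and we do not know whether it is given by the hexagonal lattice for all $t$ when $d=2$.
In the range $N^{-1/d}\ll\eps\ll1$, our proof needs regularity, so vanishing densities and disconnected supports are not covered there.
Finally, the compactness arguments give no rate for the relative error.

\appendix
\section{Basic theorems}

The following facts can be found in \cite{Stein,Tay}.

\begin{theorem}[Sobolev spaces]\label{thm:sob}
\begin{itemize}
\item[i)] For $r>d/2$, the space $H^r(\X)$ is an algebra embedded in $C(\X)$, smooth functions are dense in it, and $H^{r'}(\X)$ is compactly embedded in it for $r'>r$.
If $F\in C^\infty(\R)$ and $F(0)=0$, then $\|F(g)\|_{H^r(\X)}\le C\|g\|_{H^r(\X)}$ for $g$ in bounded sets.
By duality, measures $\eta$ on $\X$ satisfy $\|\eta\|_{H^{-r}}\le C\|\eta\|_\M$ and
\[
\Bigl|\int g\dx\eta\Bigr|+\|g\eta\|_{H^{-r}}\le C\|g\|_{H^r(\X)}\|\eta\|_{H^{-r}} .
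\]
\item[ii)] There is one linear extension operator which is bounded from $H^j(\X)$ to $H^j$ for every $j\in\N_0$.
\item[iii)] If all derivatives of $g$ are bounded, the commutator of $(1-\Delta)^{-s/2}$ with multiplication by $g$ maps $H^{-s-1}$ to $L^2$.
Its norm is controlled by the supremum norms of finitely many derivatives of $g$.
\end{itemize}
\end{theorem}

The next theorem is proved in \cite{CKMRV} for $d=8,24$ and in the preprint \cite{OAI} for $d=2$.
It extends to multiple points by continuity.

\begin{theorem}[Universal optimality]\label{thm:univ}
For $d=2,8,24$, let $\Lambda$ be the hexagonal, $E_8$ or Leech lattice, respectively, with covolume one.
Let $g(x)=e^{-\alpha|x|^2}$ with $\alpha>0$.
If $\Gamma$ is a lattice of covolume $n\in\N$ and $x_1,\dots,x_n\in\R^d$, then
\[
\frac1n\sum_{i,j=1}^n\sum_{z\in\Gamma}g(x_i-x_j+z)\ge\sum_{z\in\Lambda}g(z).
\]
\end{theorem}

\end{document}
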